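# Single Time Scale Actor Critic Learning - Exponential Accuracy and the Critical Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A single time scale actor-critic algorithm multiplies the actor's step size by a constant gain Γ to obtain the critic's. For a problem with n states, Di Castro, Volkinshtein and Meir obtained a bound of order n/Γ on the residual gradient. Later analyses remove the residual, but require a gain that depends on how rarely the least visited state is seen. We determine the worst case relation between gain and accuracy, with no lower bound on visit probabilities. For the batch algorithm, the mean squared residual is exp(−Θ(Γ/n)) up to a critical gain of order n², above which the gradient converges to zero almost surely. For the online TD(0) algorithm the critical gain is of order n³. Below these gains we construct problems on which the gradient returns to a fixed positive level infinitely often.

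## 1 Introduction

In an actor-critic (AC) algorithm, a policy is improved using value estimates that are themselves still being learned. The classical convergence proofs [3, 13] let the ratio of the critic's step to the actor's step tend to infinity. Di Castro, Volkinshtein and Meir [10], motivated in part by the absence of evidence for such a separation in the brain, kept the ratio fixed. Their algorithm adds a table lookup critic to the regenerative method of [15]. Their main result, Theorem 2.6, bounds the limiting gradient along an associated differential equation by a quantity of order $1/\Gamma_\eta+n/\Gamma_h$, where $\Gamma_\eta$ and $\Gamma_h$ are the critic's gains. An online algorithm, again converging to a neighborhood, was given in [9].

Exact stationarity at a fixed ratio was established by Chen, Sun and Yin [6] and by Olshevsky and Gharesifard [16], and for online average reward learning by Chen and Zhao [7]. These results allow linear function approximation and give rates of order $M^{-1/2}$ after $M$ steps, up to logarithms. Their admissible ratios and their constants depend on an exploration constant, which for a table lookup critic is at most the stationary probability of the rarest state. This probability can be arbitrarily small even when the number of states and the mixing time are fixed. Recent global optimality rates for discounted problems [11, 14] also involve exploration constants.

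Here we show that rare states need not be learned quickly. A gain polynomial in the number of states always suffices, and we find the exact exponent for both the batch and the online algorithm. For smaller gains the residual decays exponentially, and we find the order of the exponent. The lower bounds use stale estimates at rare states to push the actor downhill. Unequal update frequencies are known to obstruct optimistic policy iteration, where the actor is greedy [17, 8]. In our examples the actor is smooth and its steps are much smaller than the critic's.

## 2 The Critical Gain of Temporal Difference Based Actor-Critic Algorithms

We treat two algorithms together. The batch mode uses the updates of [10]. The online mode uses the TD(0) updates studied in [7], with a table lookup critic. In both modes the critic is clipped and the actor is unconstrained.

### 2.1 Problem Formulation

Consider a Markov decision process (MDP) with a set $\mathcal X$ of $n\ge2$ states, finitely many actions, and rewards $r(x)$. The policy $\mu(u|x,\theta)$ is positive and twice differentiable in $\theta\in\mathbb R^K$, and $\psi=\nabla\mu/\mu$. Fix a state $x^*$ from which every state is reachable, and let $T=\min\{t\ge1:x_t=x^*\}$.

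**Assumption 2.1.** *There is $B\ge1$ such that, for all $x,u,\theta$:*

*(i) $\mathrm E_\theta[T|x_0=x]\le B$.*

*(ii) $|r(x)|\le B$, $\|\psi(x,u|\theta)\|\le B$, and $\sum_u\|\nabla^2\mu(u|x,\theta)\|\le B$.*

*(iii) In online mode only, $\|\nabla^2\mu(u|x,\theta)\|\le B\mu(u|x,\theta)$.*

The assumptions of [10] imply (i) and (ii) for some $B$, the first by compactness. Part (iii) holds when $\psi$ is bounded and Lipschitz, as in [7]. **Throughout, $c$ and $C$ denote positive constants depending only on $B$.** Their values may change from line to line.

Let $\mathcal X^\circ=\mathcal X\setminus\{x^*\}$. Let $P$ be the transition matrix under $\theta$ restricted to $\mathcal X^\circ$, and let $p$ be the row vector of transition probabilities from $x^*$ into $\mathcal X^\circ$. Define
$$G=(I-P)^{-1},\qquad \tau=G\mathbf 1,\qquad R=Gr,\qquad \nu=pG,\qquad \bar T=1+\nu\mathbf 1 .$$
A *cycle* is an excursion from $x^*$ back to $x^*$. Its mean length is $\bar T$, it visits $x$ on average $\nu(x)$ times, and it visits $x$ at least once with probability $q(x)=\nu(x)/G(x,x)$. The stationary distribution on $\mathcal X^\circ$, the average reward, and the differential value function are
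$$\pi=\nu/\bar T,\qquad \eta=(r(x^*)+\nu r)/\bar T,\qquad h=R-\eta\tau,\quad h(x^*)=0 .$$

The next lemma takes the place of an exploration assumption. Inequalities between arrays, and norms of their derivatives, are understood entrywise.

**Lemma 2.2.** *(i) The first two derivatives of $\eta$ and of the entries of $G,R,\tau$ are bounded by $C$. Also $\sum_x\|\nabla^i\nu(x)\|\le C$ for $i=0,1,2$, and $\Pr(T>t)\le Ce^{-ct}$ from every state.*

*(ii) $\|\nabla G\|\le BG^2$, $\|\nabla\nu\|\le B\nu G$, and $G^2\le BnG$. In online mode, $\|\nabla^2G\|\le Cn^2G$.*

*(iii) For $1\le s\le Bn$ we have $G^2\le sG+\Xi$, where $\Xi\ge0$ has row sums at most $\chi(s)$. Here $\chi(s)=Ce^{-cs}$ for $s<Bn$, and $\chi(Bn)=0$.*

### 2.2 Algorithmic details and sharp convergence bounds

---

**Algorithm 1** Batch and online actor critic

1. Take gains $\Gamma_h,\Gamma_\eta\ge1$ and deterministic steps $\gamma_m\in(0,1]$, nonincreasing in online mode. Start at $x^*$ with $\theta=0$, $\tilde\eta=0$, $\tilde h=0$. Keep $\tilde h(x^*)=0$ throughout.
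2. In iteration $m$, observe one cycle (batch mode) or one transition (online mode) under $\theta_m$. For each observed transition set
$$\tilde d_t=r(x_t)-\tilde\eta_m+\tilde h_m(x_{t+1})-\tilde h_m(x_t).$$
The sums below run over these transitions.
3. **Critic:** Add $\gamma_m\Gamma_\eta\sum_t(r(x_t)-\tilde\eta_m)$ to $\tilde\eta$. For each $x\ne x^*$ occurring among the $x_t$, first at time $N(x)$, add $\gamma_m\Gamma_h\sum_{t\ge N(x)}\tilde d_t$ to $\tilde h(x)$.
4. **Actor:** Add $\gamma_m\sum_t\psi(x_t,u_t|\theta_m)\tilde d_t$ to $\theta$.
5. Clip $\tilde\eta$ to $[-B,B]$ and each $\tilde h(x)$ to $[-2B^2,2B^2]$. Return to step 2.

---

We first identify the mean dynamics. Write $Z=(\theta,\tilde\eta,\tilde h)$, $z=\tilde\eta-\eta$, and $e=\tilde h-R+\tilde\eta\tau$.

**Theorem 2.3.** *Define the equation $\dot Z=F(Z)$ by*
$$\dot\theta=\bar T\nabla\eta+\sum_{x\in\mathcal X^\circ}D(x)\big(e(x)-z\tau(x)\big),\qquad \dot{\tilde\eta}=-\Gamma_\eta\bar Tz,\qquad \dot{\tilde h}=-\Gamma_h\mathcal Ae, \tag{1}$$
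*where $D=\nabla p+\nu\nabla P$, and where $\mathcal A=\operatorname{diag}(q)$ in batch mode and $\mathcal A=\operatorname{diag}(\nu)(I-P)$ in online mode. Then $\|D(x)\|\le B\nu(x)$. Before clipping, the mean batch increment is $\gamma_mF(Z_m)$, and the stationary mean of the online increment is $\gamma_mF(Z_m)/\bar T$.*

Lemma 2.2 and Theorem 2.3 are proved in section A. The limiting equation printed in [10] does not contain the factor $q(x)$. This factor slows learning at rare states, and the thresholds below are due to it.

We measure the joint error of the actor and the critic by
$$\mathcal E(Z)=\|\nabla\eta(\theta)\|^2+(\tilde\eta-\eta(\theta))^2+\Big(\sum_x\pi(x|\theta)\,|\tilde h(x)-h(x|\theta)|\Big)^2 .$$
Define the *effective gain*
$$S=\Gamma_h/n\quad\text{(batch)},\qquad S=\sqrt{\Gamma_h/n}\quad\text{(online)},$$
and write $\langle a\rangle_M=\sum_{m<M}\gamma_ma_m\big/\sum_{m<M}\gamma_m$.

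**Theorem 2.4.** *Under Assumption 2.1 there is $C_0=C_0(B)$ such that the following holds whenever $\Gamma_\eta\ge C_0$. Set $\rho=0$ if $S\ge C_0n$. Otherwise set $\rho=e^{-cS}$ in batch mode and $\rho=n^3e^{-cS}$ in online mode.*

*(a) For every $M$, with $L=C(\Gamma_h+\Gamma_\eta)^C$,*
$$\mathrm E\langle\mathcal E(Z)\rangle_M\le C\rho^2+L\,\frac{1+\sum_{m<M}\gamma_m^2}{\sum_{m<M}\gamma_m}.$$

*(b) If $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$, then $\limsup_M\langle\mathcal E(Z)\rangle_M\le C\rho^2$ almost surely.*

*(c) If in addition $S\ge C_0n$, then $\mathcal E(Z_m)\to0$ almost surely. In particular $\nabla\eta(\theta_m)\to0$.*

*In batch mode, (a) and (b) also hold for every integer $k\ge1$ with $\rho=\pi_k+e^{-c\Gamma_h/k}$. Here $\pi_k$ is the supremum over $\theta$ of the stationary mass outside the $k$ states that are most probable under $\theta$.*

Thus a gain of order $n^2$ in batch mode, or $n^3$ in online mode, gives exact convergence. With such a gain, $\Gamma_\eta=C_0$, and $\gamma_m=M^{-1/2}$, the bound in (a) is $Cn^CM^{-1/2}$, however small the stationary probabilities are. The last assertion does not involve $n$ at all. For example, if $\pi_k$ decays geometrically, the residual is exponentially small in $\sqrt{\Gamma_h}$.

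Theorem 2.4 is proved in section B. The following converse is proved in section C.

**Theorem 2.5.** *There are absolute constants $B_0,c,C>0$ with the following property. In either mode, let $1\le S\le cn$ and $\Gamma_\eta\ge1$. Then there is an MDP with at most $n$ states and three actions, and a smooth policy with $K=1$, satisfying Assumption 2.1 with $B=B_0$, for which the following holds. Given $\delta>0$, if $\sum\gamma_m=\infty$ and $\sum\gamma_m^2$ is sufficiently small, then with probability at least $1-\delta$,*
$$\liminf_{M\to\infty}\big\langle\mathbb 1\{|\nabla\eta(\theta)|\ge1/30\}\big\rangle_M\ \ge\ e^{-CS}.$$
*On this event $\limsup_m|\nabla\eta(\theta_m)|\ge1/30$.*

For each fixed $B\ge B_0$, the two theorems give the following worst case behavior.

| Mode | Critical gain $\Gamma_h$ | Long run mean of $\Vert\nabla\eta\Vert^2$ below it |
|---|---|---|
| Batch | $\Theta(n^2)$ | $\exp(-\Theta(\Gamma_h/n))$ for $Cn\le\Gamma_h\le cn^2$ |
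| Online | $\Theta(n^3)$ | $\exp(-\Theta(\sqrt{\Gamma_h/n}))$ for $Cn\log^2n\le\Gamma_h\le cn^3$ |

Theorem 2.5 also shows that the time average in Theorem 2.4(b) is necessary. Below the critical gain, raising the gain makes large gradients rare but does not eliminate them.

## 3 Consequences for an Actor Using McCulloch-Pitts Neurons

Consider a single layer of $N$ conditionally independent binary neurons, whose joint output is the action. The input $\phi(x)$ is binary, with at most $a$ active entries. Neuron $i$ fires with probability $\sigma_i=(1+\exp(-\sum_jw_{ij}\phi_j(x)))^{-1}$. The online actor update is then the TD modulated Hebbian rule of [10],
$$w_{ij}\leftarrow w_{ij}+\gamma_m\tilde d_m\,(u_i-\sigma_i)\,\phi_j(x_m).$$

For this policy $\|\psi\|^2\le Na$ and $\|\nabla^2\log\mu\|\le a/4$. Hence the policy conditions in Assumption 2.1 hold for all weights. Condition (i) holds, for example, if the environment resets to $x^*$ with a fixed positive probability at each step. Theorem 2.4(c) then shows that this rule drives the gradient to zero almost surely, at fixed gains and without any bound on the synaptic weights.

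## 4 Discussion

The gain that a table lookup critic needs is governed by the number of states, and does not depend on how rare they are. The construction suggests where the exponents come from. One factor of $n$ counts the states that can hold stale estimates. A second measures how quickly the actor can change the logarithm of their visit probability. The third, present only with bootstrapping, arises because the stale estimates propagate to the preceding states.

The results are sharp in $n$ and $\Gamma_h$ at fixed $B$. We have not optimized the numerical constants or the dependence on $B$, which in a particular family of problems may itself grow with $n$. The results concern stationarity rather than global optimality, and they do not cover critics with function approximation.

# Supplementary Material

## A Proofs of Lemma 2.2 and Theorem 2.3

**Proof of Lemma 2.2.** We have $\|\nabla P\|\le BP$ and $\|\nabla p\|\le Bp$. The row sums of $G$, $\|\nabla^2P\|$ and $\|\nabla^2p\|$ are at most $B$. From $\nabla G=G(\nabla P)G$ and $PG\le G$ we get
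$$\|\nabla G\|\le BG^2,\qquad \|\nabla^2G\|\le G\|\nabla^2P\|G+2B^2G^3,\qquad \|\nabla\nu\|\le Bp(G+GPG)=B\nu G .$$
The derivative bounds in (i) follow from the product rule and $\bar T\ge1$. Markov's inequality gives $\Pr(T>\lceil2B\rceil)\le1/2$ from every state, and iterating gives the tail bound.

The ratio $G(x,v)/G(v,v)$ is the probability of reaching $v$ from $x$ before $x^*$. By the strong Markov property,
$$G(x,v)G(v,y)\le G(v,v)G(x,y)\le BG(x,y).$$
Summing over $v$ gives $G^2\le BnG$. In online mode $\|\nabla^2P\|\le BP$, which completes (ii).

For (iii), write $G^2=\sum_{t\ge0}(t+1)P^t$. If $s<Bn$, take $\Xi=\sum_{t+1>s}(t+1)P^t$ and use the tail bound. If $s=Bn$, take $\Xi=0$. ∎

**Proof of Theorem 2.3.** Since $\sum_u\mu\psi=0$, only the term $\tilde h(x_{t+1})$ contributes to the mean of $\psi\tilde d_t$. The mean actor sum over a cycle is therefore $\sum_xD(x)\tilde h(x)$. Moreover $\|D\|\le B(p+\nu P)=B\nu$.

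Differentiating the equations $h=r-\eta\mathbf 1+Ph$ and $0=r(x^*)-\eta+ph$ gives the policy gradient formula $\bar T\nabla\eta=\sum_xD(x)h(x)$ of [12, 15]. Since $\tilde h-h=e-z\tau$, the first equation follows. The second follows from the definition of $\eta$.

In batch mode the critic's sum at $x$ telescopes to $\sum_{t\ge N(x)}(r(x_t)-\tilde\eta)-\tilde h(x)$. Given that $x$ is visited, its mean is $-e(x)$. In online mode, $\mathrm E[\tilde d_t|x_t=x]=-((I-P)e)(x)$. Finally, a stationary mean equals the mean sum over a cycle divided by $\bar T$. ∎

## B Proof of Theorem 2.4

We combine the objective with a quadratic critic error, as in [6], and close the feedback loop by a small gain estimate, in the spirit of [16]. The exploration constant is removed by giving the error suitable policy dependent weights.

Use the norm $\|Z\|=\|\theta\|+|\tilde\eta|+\|\tilde h\|_\infty$, and let $\mathcal H$ be the region allowed by the clipping. On $\mathcal H$ we have $\|R-\tilde\eta\tau\|_\infty\le2B^2$, $\|e\|_\infty\le4B^2$, and $\mathcal E\le C$.

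### B.1 The weights

Fix $s\in[1,Bn]$ and write $\chi=\chi(s)$. For positive weights $\omega(x|\theta)$, define
$$Q=2\sum_x\omega\,e\,(\mathcal Ae),\qquad Y=\sum_x\nu|e|+\frac1s\sum_x(\omega+\|\nabla\omega\|)|e|.$$
In batch mode, let $k\ge1$ be an integer and put $\rho_s=\pi_k+\chi$. In online mode, put $k=ns$ and $\rho_s=n^3\chi$.

**Lemma B.1.** *There are weights such that, on $\mathcal H$,*
$$Q\ge0,\qquad Y^2\le C(kQ+\rho_s^2). \tag{2}$$
*Moreover, $\sum_x(\omega+\|\nabla\omega\|+\|\nabla^2\omega\|)$ is at most $C$ in batch mode and at most $Cn^4$ in online mode.*

**Proof in batch mode.** Take $\omega=q$, so that $Q=2\sum q^2e^2$. Since $q(x)=\nu(x)/G(x,x)$ and $1\le G(x,x)\le B$, Lemma 2.2(i) gives the smoothness claim.

Apply Cauchy-Schwarz on the $k$ most probable states, and bound $|e|$ by $4B^2$ on the rest. This gives
$$\sum\nu|e|\le C\sqrt{kQ}+C\pi_k .$$
Also $\|\nabla q\|\le C(\nu+pG^2)\le C(s\nu+p\Xi)$. Hence $Y\le C\sum\nu|e|+C\chi$, which proves (2).

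**Proof in online mode.** Define
$$\varphi=\frac1{\nu+\chi},\qquad f=G\varphi,\qquad \ell=\nu G,\qquad \omega=\frac{\ell}{\nu f},$$
where the fractions are pointwise. Below, products inside sums over states are also pointwise.

We use the classical diagonal scaling of an M-matrix by a left and a right positive vector [2]. Put $e(x)=f(x)v(x)$ and apply $2v(x)v(y)\le v(x)^2+v(y)^2$. Since $(I-P)f=\varphi$ and $\ell(I-P)=\nu$,
$$Q=2\sum_x\ell fv^2-2\sum_{x,y}\ell(x)P(x,y)f(y)v(x)v(y)\ \ge\ \sum_x\Big(\frac{\ell\varphi}{f^2}+\frac\nu f\Big)e^2. \tag{3}$$
Lemma 2.2 gives $\ell=pG^2\le s(\nu+\chi)$. Therefore
$$\sum\nu f=\sum\ell\varphi\le ns=k. \tag{4}$$
By (3), (4) and Cauchy-Schwarz, $\sum\nu|e|\le\sqrt{kQ}$.

The same lemma gives $\|\nabla\nu\|\le Bs(\nu+\chi)$, and hence $\|\nabla\varphi\|\le Bs\varphi$. It also gives
$$\|\nabla\ell\|\le2B\nu G^2\le C(s\ell+\chi),\qquad \|\nabla f\|\le2Bsf+B\Xi\varphi\le Csf .$$
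The last step uses $\Xi\varphi\le1$ and $f\ge\varphi\ge c$.

Consider first the states with $\nu\ge\chi$. There $\ell\ge\nu\ge\chi$, so $\|\nabla\omega\|\le Cs\omega$. Also $\omega\le2\ell\varphi/f$. By (3), (4) and Cauchy-Schwarz, these states contribute at most $C\sqrt{kQ}$ to the second term of $Y$.

For the remaining states we use cruder bounds. Consider the property
$$\|\nabla a\|\le Cna,\qquad\|\nabla^2a\|\le Cn^2a$$
of a nonnegative function $a(\theta)$. It holds for constants and for the entries of $p$ and $G$. It is preserved by sums with the same constant, and by a bounded number of products and quotients. Hence it holds for $\omega$. Furthermore, $\ell\le Bn\nu$ and $f\ge\varphi$ give $\omega\le Bn(\nu+\chi)$. These facts prove the smoothness claim, and show that the states with $\nu<\chi$ contribute at most $Cn^3\chi$. ∎

### B.2 The Lyapunov inequality

For a constant $c_0>0$, let
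$$V(Z)=\eta(\theta)-\frac1s\sum_x\omega e^2-c_0\Gamma_\eta z^2 .$$

**Lemma B.2.** *There are $c_0$ and $C_*$, depending only on $B$, such that if $\Gamma_\eta\ge C_*$ and $\Gamma_h\ge C_*ks$, then on $\mathcal H$*
$$dV(Z)F(Z)\ge c\,\mathcal E(Z)-C\rho_s^2. \tag{5}$$

**Proof.** Put $a=\|\nabla\eta\|$ and $w=\Gamma_\eta|z|\ge|z|$. Along (1) we have $\|\dot\theta\|\le C(a+Y+w/\Gamma_\eta)$ and $|\dot{\tilde\eta}|\le Bw$. Since $e$, $\nabla R$ and $\nabla\tau$ are bounded,
$$\begin{aligned}
\frac{d}{dt}\eta(\theta)&\ge a^2-Ca(Y+w/\Gamma_\eta),\\
\frac{d}{dt}\,\frac1s\sum\omega e^2&\le-\frac{\Gamma_h}sQ+CY(\|\dot\theta\|+|\dot{\tilde\eta}|)\le-\frac{\Gamma_h}sQ+CY(a+Y+w),\\
\frac{d}{dt}\,\Gamma_\eta z^2&\le-2w^2+Cw(a+Y+w/\Gamma_\eta).
\end{aligned}$$

First choose $c_0$ so small that $Cc_0aw\le a^2/4+c_0w^2/2$. Next take $\Gamma_\eta$ so large that the terms containing $1/\Gamma_\eta$ total at most $a^2/8+c_0w^2/4$. By Young's inequality, the terms containing $Y$ total at most $a^2/8+c_0w^2/4+C_1Y^2$, where $C_1=C_1(B)$. Thus
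$$dV\,F\ge\frac{a^2}2+c_0w^2+\frac{\Gamma_h}sQ-C_1Y^2 .$$
For large $C_*$, inequality (2) gives $(\Gamma_h/s)Q\ge(C_1+1)Y^2-C\rho_s^2$. Finally, $\mathcal E\le C(a^2+w^2+Y^2)$. ∎

### B.3 The stochastic iterates

Assume the conditions of Lemma B.2. In online mode they imply $n\le\Gamma_h$. Let $L$ denote any bound of the form $C(\Gamma_h+\Gamma_\eta)^C$.

The function $V$ is quadratic in $(\tilde\eta,\tilde h)$. By Lemmas 2.2 and B.1, $|V|$ and $\|dV\|$ are at most $L$ on $\mathcal H$, and $dV$ is $L$-Lipschitz there. Moreover, for $Z\in\mathcal H$ and any $\Delta$,
$$V(Z+\Delta)\ge V(Z)+dV(Z)\Delta-L(\|\Delta\|^2+\|\Delta\|^4).$$

Let $\gamma_m\xi_m$ be the increment before clipping, and let $T_m$ be the number of transitions in iteration $m$. Then $\|\xi_m\|\le LT_m$.

If $\gamma_m\Gamma_\eta T_m\le1$, the new $\tilde\eta$ is a convex combination of points of $[-B,B]$ and is not clipped. So in every case, clipping changes it by at most $2B(\gamma_m\Gamma_\eta T_m)^2$. Clipping $\tilde h$ afterwards cannot decrease $V$, since each target $R(x)-\tilde\eta\tau(x)$ lies in the clipping interval. Consequently
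$$V(Z_{m+1})\ge V(Z_m)+\gamma_mdV(Z_m)\xi_m-L\gamma_m^2T_m^4. \tag{6}$$

In batch mode set $V_m=V(Z_m)$ and $\delta_m=\gamma_m^2$.

In online mode we use the Poisson equation method [1]. Let $\bar\xi(Z,x)$ be the mean of $\xi_m$ given $Z_m=Z$ and $x_m=x$. Define $U(Z,\cdot)=G(\bar\xi(Z,\cdot)-F(Z)/\bar T)$ on $\mathcal X^\circ$, and $U(Z,x^*)=0$. For every $x\in\mathcal X$,
$$U(Z,x)-\sum_yP(y|x,\theta)U(Z,y)=\bar\xi(Z,x)-F(Z)/\bar T. \tag{7}$$
At $x^*$ this holds because the right side has stationary mean zero. The function $U$ is bounded by $L$ and is $L$-Lipschitz on $\mathcal H$. Set
$$V_m=V(Z_m)+\gamma_mdV(Z_m)U(Z_m,x_m),\qquad\delta_m=\gamma_m^2+\gamma_m-\gamma_{m+1}.$$
Replacing $(\gamma_{m+1},Z_{m+1})$ by $(\gamma_m,Z_m)$ in the correction term of $V_{m+1}$ changes it by at most $L\delta_m$.

Let $\mathcal F_m$ be the history before iteration $m$. Combining (5), (6), the moment bounds on $T_m$, and in online mode (7), we obtain in both modes
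$$\mathrm E[V_{m+1}-V_m|\mathcal F_m]\ge\gamma_m\big(c\,\mathcal E(Z_m)-C\rho_s^2\big)-L\delta_m. \tag{8}$$
Since $|V_m|\le L$, summing (8) proves (a) with $\rho_s$ in place of $\rho$.

The conditional variance of $V_{m+1}-V_m$ is at most $L\gamma_m^2$. If $\sum\gamma_m^2<\infty$, the martingale part of $V_m$ therefore converges. By (8),
$$\sup_M\sum_{m<M}\gamma_m\big(c\,\mathcal E(Z_m)-C\rho_s^2\big)<\infty\quad\text{almost surely}.$$
This proves (b) with $\rho_s$.

If $\rho_s=0$, then $\sum\gamma_m\mathcal E(Z_m)<\infty$ almost surely, and we finish with a crossing argument as in [4]. The function $\mathcal E$ is Lipschitz on $\mathcal H$, and $\sum\gamma_m(T_m-\mathrm E[T_m|\mathcal F_m])$ converges. Hence, uniformly in $m'>m$,
$$|\mathcal E(Z_{m'})-\mathcal E(Z_m)|\le L\sum_{m\le i<m'}\gamma_i+o(1)\qquad(m\to\infty).$$
Suppose $\mathcal E(Z_m)>\epsilon$ infinitely often. Then there are infinitely many disjoint stretches, each with total step size at least $\epsilon/(4L)$, on which $\mathcal E>\epsilon/2$. This contradicts summability, so $\mathcal E(Z_m)\to0$.

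It remains to choose $s$. Take
$$s=\min\{\Gamma_h/(C_*k),\,Bn\}\quad\text{(batch)},\qquad s=\min\{S/\sqrt{C_*},\,Bn\}\quad\text{(online)}.$$
If this number is less than $1$, the claimed $\rho$ is bounded below by a constant, and (a) and (b) follow from $\mathcal E\le C$. Otherwise Lemma B.2 applies and $\rho_s\le C\rho$. The main batch assertion is the case $k=n$, where $\pi_k=0$. When $S\ge C_0n$ with $C_0$ large, we have $s=Bn$ and $\rho_s=0$, which gives (c). ∎

## C Proof of Theorem 2.5

The MDP contains a chain of $s$ states leading to $k$ leaves. The true value of the leaves falls while they are almost never visited. Their visit probability then rises rapidly, and the stale estimates carry the actor down a short slope. Many small descents pay for one steep ascent, after which the pattern repeats.

Auxiliary notation in this section is independent of section B. All constants $c,C$ are absolute.

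### C.1 Construction

Let $A=1000$, and let $\Lambda$ be a sufficiently large absolute constant. Put
$$k=\lfloor n/2\rfloor,\qquad\lambda=\Gamma_h/k,\qquad s=\lceil\Lambda S\rceil,\qquad\sigma=\begin{cases}1&\text{batch},\\ s&\text{online}.\end{cases}$$
If $1\le S\le cn$ with $c$ small enough, then
$$k+s+3\le n,\qquad k,s\ge\Lambda,\qquad\lambda\ge1,\qquad\frac\lambda{\sigma s}\le\frac3\Lambda. \tag{9}$$
Until section C.3, all further implied constants are independent of $\Lambda$. Define
$$\alpha=e^{-s},\qquad\kappa=\alpha16^{-s},\qquad\beta=\sigma\kappa,\qquad g_0=\beta e^{-s/2},\qquad\zeta=9\beta .$$

Fix smooth $12$-periodic functions $b:\mathbb R\to[-1,1]$ and $H:\mathbb R\to[0,1/4]$, independent of all parameters, as follows.

- $b=-1$ on $[0,4]\cup[11,12]$, and $b=1$ on $[7,10]$.
- $b$ is nondecreasing on $[4,7]$, with $b\le(\theta-6)/2$ on $[4,6]$ and $b=\theta-6$ on $[6,6.5]$.
- $H=1/4$ on $[0,3]$, $H$ is nonincreasing on $[3,4]$, and $H=0$ on $[4,11]$.

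In particular $b'H=0$. Let $I=[6,6+A/s]$. Choose a smooth $12$-periodic function $g$ with $|g'|\le1$ and the following properties.

- Outside $[4,6]\cup I$, we have $\kappa^2\le g\le2g_0$.
- $g=\kappa^2$ on $[1,2]\cup[8,9]$, and $g\ge g_0$ on $[3,4]\cup[6+A/s,7]\cup[10,11]$.
- On $[4,6]$, we have $\beta e^{s(\theta-6)/4}\le g\le2\beta e^{s(\theta-6)/4}$.
- On $I$, we have $-\beta/64\le g\le2\beta$, and $g=-\beta/64$ except within $1/s$ of the endpoints.

Such a function exists because the transitions require only slopes $O(s\beta)$. It satisfies $\int_0^{12}|g|\le24\beta$ and
$$\int_0^{12}g\le24g_0+\frac{8\beta}s+\frac{4\beta}s-\frac{(A-2)\beta}{64s}\le-\frac\beta s .$$

Let $\Delta=-\int_0^{12}g$ and $J=\lceil1/(10\Delta)\rceil$. Fix a smooth $\vartheta\ge0$ supported in $[1/4,3/4]$, with integral $1$ and with $\vartheta\ge1$ on $[2/5,3/5]$. Define $w$ by
$$w(0)=0,\qquad w'(\theta)=g(\theta)+J\Delta\sum_{i\in\mathbb Z}\vartheta(\theta-12Ji).$$
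Then $w$ is $12J$-periodic, $|w|\le1/4$, and $|w'|,|w''|\le C$.

The states are $x^*$, two states $+$ and $-$, chain states $c_1,\dots,c_s$, and $k$ leaves. The rewards are $r(\pm)=\pm1/2$ and zero elsewhere. The actions are *advance*, $+$ and $-$. With $a(\theta)=e^{b(\theta)}/8$, the policy is specified by the following table.

| State | Probability of advancing | Bias | Destination on advancing |
|---|---|---|---|
| $x^*$ | $\alpha$ | $w$ | $c_1$ |
| $c_j$, $j<s$ | $a$ | $0$ | $c_{j+1}$ |
| $c_s$ | $a$ | $-aH$ | a uniformly random leaf |
| leaf | $1/4$ | $2H$ | $+$ or $-$, equally likely |

In these states, action $\pm$ has destination $\pm$ and probability $(1-\Pr(\text{advance})\pm\text{bias})/2$. In states $\pm$ the policy is uniform, and the destination is always the current state. From $x^*$ the agent moves to the destination. From any other state it moves to the destination with probability $1/2$, and otherwise returns to $x^*$.

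The chain is irreducible and aperiodic, and
$$\tau\equiv2,\qquad\bar T=3,\qquad R(\pm)=\pm1,\qquad R(\text{leaf})=H,\qquad R(c_j)=0,\qquad\eta=w/3 .$$
Every action probability that depends on $\theta$ is bounded below by an absolute constant. So Assumption 2.1 holds with an absolute $B_0\ge3$.

A cycle visits $c_j$ with probability $q_j=\alpha(a/2)^{j-1}$. It visits some leaf with probability $q_{s+1}=\varrho:=\kappa e^{sb}$. Write $\tilde h_j=\tilde h(c_j)$, let $\tilde h_{s+1}$ be the average of $\tilde h$ over the leaves, and put
$$h_{\rm d}=\tfrac12(\tilde h(+)-\tilde h(-)),\qquad h_{\rm m}=\tfrac12(\tilde h(+)+\tilde h(-)).$$

We compute $\dot\theta=(\nabla p+\nu\nabla P)\tilde h$ state by state. The state $x^*$ contributes $w'h_{\rm d}$. Each $c_j$ contributes $b'q_{j+1}(\tilde h_{j+1}-h_{\rm m})$, and $c_s$ contributes a further $-\varrho(H'+b'H)h_{\rm d}$. The leaves contribute $\varrho H'h_{\rm d}$. Since $b'H=0$,
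$$\dot\theta=w'h_{\rm d}+b'\sum_{j=2}^{s+1}q_j(\tilde h_j-h_{\rm m}). \tag{10}$$

### C.2 One passage of the mean dynamics

Let $\mathcal K_i$ be the set defined by
$$|\theta-12i|\le\tfrac1{10},\qquad|\tilde\eta|\le\tfrac18,\qquad\|\tilde h\|_\infty\le2,\qquad\tilde h(+)\ge0\ge\tilde h(-).$$
The algorithm starts in $\mathcal K_0$.

**Lemma C.1.** *Every solution of (1) starting in $\mathcal K_i$ reaches, at a time in $[1,C\kappa^{-2}]$, a point whose $1/30$-neighborhood lies in $\mathcal K_{i+1}$.*

**Proof.** Measure $\theta$ from $12i$. The bound on $\tilde\eta$ is preserved because $|\eta|\le1/12$. In both modes, $\tilde h(\pm)$ relaxes toward $\pm1-2\tilde\eta$ at rate $\Gamma_hq(\pm)\ge\Gamma_h/4\ge1$. Every other entry relaxes toward $R-2\tilde\eta$ in batch mode, and toward $P\tilde h-\tilde\eta$ in online mode. Hence the critic constraints defining $\mathcal K_i$ are preserved. So is the bound $\|\tilde h\|_\infty\le3/2$, once it holds. Also $0\le h_{\rm d}\le2$, and $h_{\rm d}\ge1/2$ after time $2$.

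*Step 1: the critic becomes accurate.* Until $\theta=4$ we have $\dot\theta=w'h_{\rm d}$ with $w'\ge\kappa^2$. The solution therefore crosses $[1,2]$, and takes time at least $1/(2\kappa^2)$ to do so.

Let $\eta_0$ be the value of $\eta$ at $\theta=1$. On $[1,12]$ we have $w'=g$ and $|\eta-\eta_0|\le8\beta$. After time $1/(4\kappa^2)$ in $[1,2]$, we thus have $|\tilde\eta-\eta_0|\le\zeta$, and this persists while $\theta\in[1,12]$.

Put $f(x)=\tilde h(x)+2\eta_0-R(x|\theta)$, so that $|f|\le4$. From then on,
$$\dot f(x)=\varpi(x)\big[(\tilde Pf)(x)-f(x)+\iota\big]-\mathbb 1\{x\text{ is a leaf}\}H'\dot\theta,\qquad|\iota|\le2\zeta. \tag{11}$$
Here $(\varpi,\tilde P)=(\Gamma_hq,0)$ in batch mode and $(\varpi,\tilde P)=(\Gamma_h\nu,P)$ in online mode. At a leaf $\varpi=\lambda\varrho$, and everywhere $\varpi\ge\kappa e^{-s}$. The row sums of $\tilde P$ are at most $1/2$. Evaluating (11) at an extremal coordinate gives two facts.

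- (P1) While $H$ is constant, $(\|f\|_\infty-4\zeta)_+$ decays exponentially, at rate at least $\kappa e^{-s}/2$.
- (P2) While $H'\dot\theta\le0$, the bound $\min f\ge-5\zeta$ is preserved.

At least $1/(4\kappa^2)$ time units remain in $[1,2]$, so (P1) contracts by a factor of at most $\exp(-16^s/8)$. Thus $\|f\|_\infty\le5\zeta$ while $\theta\in[2,3]$. The equations for $f(\pm)$ involve no other coordinate of $f$. Hence $|f(\pm)|\le5\zeta$ and $|h_{\rm d}-1|\le5\zeta$ for the rest of the passage.

*Step 2: the leaves become stale.* By (P2), $\min f\ge-5\zeta$ while $\theta\in[3,11]$. Let $f_j=f(c_j)$, let $f_{s+1}$ be the leaf average, and put $E_j=f_j+5\zeta\ge0$. On $[3,7]$ we have $b'\ge0$, and (10) gives
$$\dot\theta\ge gh_{\rm d}+b'\sum_{j=2}^{s+1}q_jE_j-C\alpha\zeta. \tag{12}$$
Since $\alpha\zeta=9e^{-s/2}g_0$, it follows that $\dot\theta\ge g/2>0$ on $[3,6]\cup[6+A/s,7]$. In particular, the solution cannot leave $I$ to the left.

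Let $v=\tilde h_{s+1}+2\eta_0=f_{s+1}+H$. By (11), $|\dot v|\le8\lambda\varrho$. At $\theta=3$ we have $v\ge1/4-5\zeta$. Before $\theta$ reaches $6$, the value of $v$ falls by at most
$$16\lambda\int_3^6\frac\varrho g\,d\theta\le\frac{16\lambda}\sigma\Big(e^{-s/2}+\frac4s\Big)\le\frac{240}\Lambda .$$
So $v\ge1/5$ on entry to $I$, although the true leaf value $H$ is now zero.

*Step 3: the actor crosses the descent.* On $I$ we have $b'=1$, $a/2\ge1/16$, and $\kappa\le\varrho\le e^A\kappa$. Consider the period during which $\theta\in I$ and $v$ has not fallen below $1/8$. We claim that, from time $4/(\Gamma_h\kappa)$ after entry,
$$\sum_{j=2}^{s+1}q_jE_j\ge\beta/16. \tag{13}$$

In batch mode the term $j=s+1$ suffices. In online mode, (11) implies
$$\dot E_j\ge\Gamma_hq_j\big(E_{j+1}/16-E_j\big),\qquad j\le s.$$
Put $l=s+1-j$, so that $q_j\ge2^l\kappa$. Suppose $E_{j+1}\ge y$ from some time on. Then $E_j\ge(1-e^{-2l})y/16$ after a further time $2l/(2^l\Gamma_h\kappa)$. These delays sum to at most $4/(\Gamma_h\kappa)$, and $\prod_{l\ge1}(1-e^{-2l})\ge1/2$. Starting from $E_{s+1}\ge1/8$, we obtain $E_j\ge16^{-l-1}$. As $q_j\ge16^l\kappa$, each of the $s$ terms in (13) is at least $\kappa/16$. This proves the claim.

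By (12) and (13), $\dot\theta\ge\beta/32$ after the delay. The period under consideration therefore lasts at most $4/(\Gamma_h\kappa)+32A/(\beta s)$. During it, $v$ falls by at most
$$8\lambda e^A\kappa\Big(\frac4{\Gamma_h\kappa}+\frac{32A}{\beta s}\Big)=\frac{32e^A}k+\frac{256Ae^A\lambda}{\sigma s}.$$
By (9), this is less than $1/20$ for large $\Lambda$. Hence $v$ stays above $1/8$, and the period ends with $\theta$ leaving $I$ to the right.

*Step 4: the passage is completed.* The solution reaches $7$ by Step 2. On $[7,10]$ we have $\dot\theta=gh_{\rm d}$. The slow crossing of $[8,9]$ restores $\|f\|_\infty\le5\zeta$ by (P1), and this persists until $\theta=11$. Thus (10) gives $\dot\theta\ge gh_{\rm d}-C\alpha\zeta\ge g/2$ on $[10,11]$. On $[11,12]$, again $\dot\theta=gh_{\rm d}$.

The solution therefore reaches $\theta=12$ within total time $C\kappa^{-2}$. At that moment
$$|\tilde\eta|\le\tfrac1{12}+\zeta,\qquad\|\tilde h\|_\infty\le\tfrac32,\qquad\pm\tilde h(\pm)\ge\tfrac56-5\zeta .$$
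These bounds give the required margin. ∎

### C.3 The stochastic iterates

We use the standard comparison with the mean dynamics [5] on an event of uniformly small cumulative noise, as is also done in [8].

Let $\bar F=F$ in batch mode and $\bar F=F/3$ in online mode, and set
$$W_M=\sum_{m<M}\gamma_m\big(\xi_m-\bar F(Z_m)\big),$$
with $\xi_m$ as in section B.3. In batch mode, $W_M$ is a martingale with second moment $O(\sum\gamma_m^2)$. In online mode, (7) expresses it as such a martingale plus
$$\sum_{m<M}\gamma_m\big(U(Z_m,x_m)-U(Z_m,x_{m+1})\big).$$
Summation by parts bounds this last sum by $O(\gamma_0+\sum\gamma_m^2)$. These two implied constants may depend on the MDP and the gains, but not on the steps.

Fix $\epsilon>0$. By Doob's inequality, if $\sum\gamma_m^2$ is small enough, then $\sup_m\gamma_m\le\epsilon$, and with probability at least $1-\delta$ we have $\sup_M\|W_M\|\le\epsilon$. We work on this event.

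The field $\bar F$ is bounded and Lipschitz on $\mathcal H$. Suppose $Z_{m_0}\in\mathcal K_i$, and assign to iterate $m$ the time $\sum_{m_0\le j<m}\gamma_j$. For $\epsilon$ small enough, uniformly in $i$ and $m_0$, the discrete Gronwall inequality keeps the iterates within $1/100$ of the solution of $\dot Z=\bar F(Z)$ from $Z_{m_0}$. This holds up to the first iterate after the passage of Lemma C.1. The solution stays at distance more than $1$ from the clipping boundary, so by induction no clipping occurs during the comparison. The last of these iterates lies in $\mathcal K_{i+1}$.

By induction, the algorithm visits $\mathcal K_0,\mathcal K_1,\dots$ in turn, and each passage has total step size at most $C\kappa^{-2}$.

When $J$ divides $i$, the solution crosses $12i+[0.45,0.55]$ at speed at most $C$. The iterates then lie in $12i+[2/5,3/5]$ for a total step size of at least $c$. On that interval,
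$$\nabla\eta=w'/3\ge J\Delta/3\ge1/30 .$$
Since $J\le1+s/\beta$, the lower limit in Theorem 2.5 is at least
$$c\kappa^2/J\ \ge\ c\kappa^3/s\ \ge\ e^{-CS}.\qquad∎$$
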